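\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\title{An Inverse Theorem for Function-Correcting Codes for Linear Functions over $b$-Symbol Read Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bZ}{\boldsymbol{Z}}

\begin{document}
\maketitle

\begin{abstract}
Function-correcting codes, due to Lenz et al., protect the value of a function of a message. Two classical solutions are always available: encode the function value, or encode the data. We show that for linear functions no code is much better than a combination of the two. Consider the $b$-symbol read channel over $\F_q$ with $t\ge 2b-1$ errors, and let $m=\lfloor t/(2b-1)\rfloor$. Every nonzero linear function splits into one part whose value is encoded and further parts, depending on disjoint sets of message symbols, whose values are protected like data. The resulting linear code has redundancy within a factor $O(\log m/\log\log m)$ of the optimum over all systematic encoders (a constant factor for bounded $m$). The constant depends only on the characteristic, and once the splitting is given the code is decodable in polynomial time. For each fixed $q$ the factor is best possible. For the binary substitution channel we also determine the optimal redundancy per error of every sequence of linear functions, to first order in $\log k$, when the message length $k$ and then $t$ tend to infinity. The main tool is an inverse theorem for $m$-fold sumsets, which we derive from the polynomial Freiman--Ruzsa theorem.
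\end{abstract}

\section{Introduction}
A receiver often needs only one attribute $f(\bu)$ of a message $\bu$. A function-correcting code (FCC) \cite{FCC} appends redundancy to $\bu$ so that this attribute survives $t$ errors. Classical error-correcting codes (ECCs) offer two ways to do this. One can append an encoding of $f(\bu)$, which is cheap when $f$ takes few values. One can also protect all of $\bu$, at a cost of order $\log k$ per error for a long message of length $k$. The basic question about FCCs is which functions allow something better, and how much better.

For linear functions, Premlal and Rajan \cite{LFCC} gave Plotkin, spectral and sphere-packing bounds and solved special classes. Ho \cite{Ho} determined the optimal redundancy of linear encoders for one error. FCCs were carried over to symbol-pair read channels in \cite{FCSPC}, and to the $b$-symbol read channels of \cite{YBS} in \cite{FCBSC}. Our starting point is the note of Sampath and Rajan \cite{Note}, continued in \cite{Simplified}, which bounds the redundancy of a linear function on the $b$-symbol channel in terms of its rank and the weights in its kernel. The bound of \cite{Note} never exceeds $4t+2$, whereas the optimal redundancy can grow with $k$. Volume arguments do capture this growth up to a constant factor (Lemma~\ref{lem:volume}). However, they express it as the size of an iterated sumset. They do not describe the functions for which that sumset is small, and the codes they produce come with no decoder other than exhaustive search.

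In this work we describe those functions. Let $t\ge 2b-1$ and $m=\lfloor t/(2b-1)\rfloor$, and cut the message into blocks of $b$ symbols. Suppose that $f=f_0+f_1+\dots+f_N$, where $f_0$ has rank at most $d$, and $f_1,\dots,f_N$ have rank at most $D$ and depend on disjoint sets of blocks. Encoding the value of $f_0$ and protecting the values of $f_1,\dots,f_N$ as data costs $O(t+d+m(D+\log_qN))$ symbols. Our main result, Theorem~\ref{thm:main}, is a converse. If a nonzero linear $f$ has any code of redundancy $r$, linear or not, then for every $\Lambda\ge2$ it has such a splitting with
\[
d=O(\Lambda r),\qquad m(D+\log_qN)=O\Big(\Big(1+\frac{\ln m}{\ln\Lambda}\Big)r\Big).
\]
So the combination of the two classical solutions is always optimal up to a factor $O(\log m/\log\log m)$. Theorem~\ref{thm:tight} shows that this factor is attained for each fixed $q$. For $q=2$ and $b=1$ the method also gives the exact leading constant, in the limit of long messages and then many errors (Corollary~\ref{cor:binary}). We prove that the splitting exists; we do not give an efficient algorithm to find it.

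The proof uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}. The closest earlier results concern two summands over $\F_2$. Cohen and Zakharov \cite{CZ} showed that moderate doubling is explained by a subspace of logarithmic dimension. Park \cite{Park} obtained the optimal exponential dependence of that dimension on the accuracy, which contains the case $q=m=2$ of the bounds in Theorem~\ref{thm:entropy}. A related statement for asymmetric additive energy, with a larger subspace, is in \cite{Energy}. A loss of $1+\Theta(1/\ln\Lambda)$ at each dyadic scale up to $m$ would compound to $m^{\Theta(1/\ln\Lambda)}$. The point of our argument is that these losses add. We borrow the $p\times p$ array and its three linear forms from \cite{GGMT2}, and the recursive splitting of a source from polarization \cite{Arikan}. The code construction follows the tensor-product idea of Wolf \cite{Wolf}.

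\subsection{Notation}
The field $\F_q$ has characteristic $p$. Entropies and $\log$ are taken to base $q$. The letter $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $p$, and $C$ may change from line to line. Random variables take finitely many values. A \emph{subgroup} of a vector space is an additive subgroup, and a \emph{subspace} is $\F_q$-linear. For both we write $\dim V=\log|V|$. The sumset $S+\dots+S$ with $m$ terms is denoted by $mS$. For a subgroup $V$, possibly determined by $Z$, we put
\[
h_V(Y|Z)=H(Y\mid Y\bmod V,\,Z)\le \E\dim V,
\]
and we write $h_V(Y)$ when there is no $Z$.

\section{Preliminaries}
The $b$-symbol read vector of $\boldsymbol{x}=(x_0,\dots,x_{n-1})\in\F_q^n$ is the list $\pi_b(\boldsymbol{x})$ of its $n$ \emph{reads} $(x_i,\dots,x_{i+b-1})$, with indices modulo $n$. The channel replaces up to $t$ reads by arbitrary elements of $\F_q^b$. The $b$-symbol distance $d_b(\boldsymbol{x},\boldsymbol{y})$ is the Hamming distance between $\pi_b(\boldsymbol{x})$ and $\pi_b(\boldsymbol{y})$.

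\begin{definition}\cite{FCBSC}
Let $f$ be a function on $\F_q^k$. An encoding $Enc:\F_q^k\to\F_q^{k+r}$ whose first $k$ output symbols are the message is a \textbf{function-correcting $b$-symbol code}, or $(f,t)$-FCBSC, if $d_b(Enc(\bu),Enc(\bu'))\ge 2t+1$ whenever $f(\bu)\ne f(\bu')$. The least possible $r$ is the optimal redundancy $r_b^f(k,t)$.
\end{definition}

Equivalently, $f(\bu)$ can be recovered after any $t$ read errors.

For random variables in an abelian group let $\mathrm{d}[X;Y]=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. Let $U_V$ be uniform on $V$.

\begin{theorem}\cite[Theorem 1.3]{GGMT2}\label{thm:pfr}
If $X,Y$ take values in a finite abelian group $G$ with $pG=0$, then some subgroup $V$ satisfies $\mathrm{d}[X;U_V]\le C\,\mathrm{d}[X;Y]$.
\end{theorem}

We use this theorem only through the next lemma, which combines it with the entropic Balog--Szemer\'edi--Gowers argument of \cite{Tao,GGMT1}.

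\begin{lemma}\label{lem:bsg}
There is $C_0\ge1$, depending only on $p$, with the following property. Let $A,B$ take values in such a group $G$, and suppose that $H(A|Z)=H(B|Z)=H(A+B|Z)$. Put $I=I(A;B|Z)$ and $Z'=(Z,A+B)$. Then $H(A|Z')=H(A|Z)-I$, and some subgroup $V$ determined by $Z'$ satisfies
\[
\big[\E\dim V-h_V(A|Z')\big]+H(A\bmod V\mid Z')\le C_0I .
\]
\end{lemma}

\begin{proof}
Condition all entropies on $Z$, and put $h=H(A)$. Since $H(A,B)=2h-I$, we have $H(A|Z')=H(B|Z')=h-I$. Let $(A_1,B_1)$ and $(A_2,B_2)$ be conditionally independent copies of $(A,B)$ given $Z'$. Their joint entropy is $3h-2I$. As $A_1-B_2=A_2-B_1$, submodularity gives
\[
H(A_1-B_2)+3h-2I\le H(A_1,B_2)+H(A_2,B_1)\le4h .
\]
So the average of $\mathrm{d}[(A|Z'=z);(B|Z'=z)]$ is at most $(h+2I)-(h-I)=3I$. Apply Theorem~\ref{thm:pfr} for each $z$, and use the identity $2\mathrm{d}[X;U_V]=\dim V-h_V(X)+H(X\bmod V)$.
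\end{proof}

We also need the following form of submodularity. For subgroups $W$ and $W'$,
\begin{equation}\label{eq:submod}
H(Y\bmod (W\cap W'))+H(Y\bmod (W+W'))\le H(Y\bmod W)+H(Y\bmod W').
\end{equation}

\section{Iterated Sumsets}
In this section $G$ is a finite vector space over $\F_q$. A $G$-valued random variable $X$ is \emph{invariant} if its law is unchanged by multiplication by any nonzero scalar. Let $\Sigma_j$ be the sum of $j$ independent copies of $X$, and put $\psi(j)=H(\Sigma_j)/j$. The increment $H(\Sigma_j)-H(\Sigma_{j-1})$ is the mutual information between $\Sigma_j$ and one summand. It is nonincreasing by data processing, so $\psi$ is nonincreasing.

\subsection{An Inverse Theorem for Entropy}
\begin{theorem}\label{thm:entropy}
Let $X$ be invariant, $m\ge1$ and $\Lambda\ge2$. There is a subspace $W$ with
\[
\dim W\le C\Lambda H(\Sigma_m),\qquad mH(X\bmod W)\le\Big(1+C\frac{\ln m}{\ln\Lambda}\Big)H(\Sigma_m).
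\]
It is preserved by every linear automorphism of $G$ that preserves the law of $X$.
\end{theorem}

We will pass to a quotient in which, for a suitable power $T$ of $p$,
\begin{equation}\label{eq:spread}
h_W(\Sigma_T)\le\tfrac14\dim W\qquad\text{for every subgroup }W .
\end{equation}
Under this condition we show that the decrease of $\psi$ at a small scale is controlled by its decrease at a large scale. The next two lemmas assume \eqref{eq:spread} and that $X$ is invariant.

A \emph{source of order $K$} is a pair $\Y=(Y,Z)$ in which $Y$ has the law of $\Sigma_K$ and $Z$ is arbitrary side information. For independent copies $(Y_i,Z_i)$, let $\bZ$ denote the list of the $Z_i$, and put
\[
H_n(\Y)=H(Y_1+\dots+Y_n\mid\bZ),\qquad H(\Y)=H_1(\Y).
\]
The first lemma says that if a source nearly fills the cosets of a subgroup, then each of many summands contributes a fixed fraction of the dimension of that subgroup.

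\begin{lemma}\label{lem:local}
Let $\Y=(Y,Z)$ have order $K$, and let $n\ge1$ satisfy $nK\le T$. Let $V$ be a subgroup determined by $Z$, and put $\Gamma=\E\dim V-h_V(Y|Z)$. Then
\[
\E\dim V\le 11\Gamma+3H_n(\Y)/n .
\]
\end{lemma}

\begin{proof}
For a subgroup $W$ put $\mu(W)=\E\dim(V\cap W)$ and $\Gamma(W)=\mu(W)-h_{V\cap W}(Y|Z)$. Let $W'\subseteq W$, and let $\bar V$ be the image of $V\cap W$ in $G/W'$. Given $Z$ and $Y\bmod(V\cap W)$, the variable $Y\bmod W'$ lies in a known coset of $\bar V$ and carries the same information as $Y\bmod(V\cap W')$. Hence
\[
\Gamma(W)-\Gamma(W')=\E\dim\bar V-H\big(Y\bmod W'\mid Y\bmod(V\cap W),Z\big)\ge0 .
\]
In particular $0\le\Gamma(W)\le\Gamma$.

Take $n'\le n$ independent copies of the source, with sum $U$. Condition on $\bZ$ and on all $Y_i\bmod(V_i\cap W)$, which together determine $U\bmod W$. Addition maps $\prod\bar V_i$ onto $\sum\bar V_i$, and the entropy it loses is at most the dimension of its kernel. Therefore
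\begin{equation}\label{eq:piece}
H(U\bmod W'\mid U\bmod W,\bZ)\ge\E\dim(\bar V_1+\dots+\bar V_{n'})-n'\big(\Gamma(W)-\Gamma(W')\big).
\end{equation}
Since $\Sigma_T$ is distributed as $U$ plus an independent variable, the left side is at most $H(\Sigma_T\bmod W'\mid\Sigma_T\bmod W)=h_W(\Sigma_T)-h_{W'}(\Sigma_T)$.

We apply this along a filtration of Harder--Narasimhan type. Let $2^J\le n<2^{J+1}$ and $W_{-1}=0$. For $0\le j\le J$ let $W_j$ maximize $\mu(W)-2^{-j}\dim W$ among the subgroups containing $W_{j-1}$. Put $e_j=\dim(W_j/W_{j-1})$ and $\Gamma_j=\Gamma(W_j)-\Gamma(W_{j-1})$. By the choice of $W_{j-1}$, or trivially if $j=0$,
\begin{equation}\label{eq:mu}
\mu(W_j)-\mu(W_{j-1})\le2^{1-j}e_j .
\end{equation}
If $W_{j-1}\subseteq W\subseteq W_j$, adding a fresh copy of $V\cap W_j$ to $W$ raises its dimension on average by $\mu(W_j)-\mu(W)\ge2^{-j}\dim(W_j/W)$. Thus $2^j$ copies generate a subgroup of $W_j/W_{j-1}$ of expected codimension at most $(1-2^{-j})^{2^j}e_j\le e_j/2$. Now \eqref{eq:piece} gives
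\[
h_{W_j}(\Sigma_T)-h_{W_{j-1}}(\Sigma_T)\ge e_j/2-2^j\Gamma_j .
\]
Summing and using \eqref{eq:spread}, we get $\sum_{j\le i}(e_j-2^{j+2}\Gamma_j)\le0$ for every $i\le J$. Summation by parts with the decreasing weights $2^{-j}$ yields $\sum_{j\le J}2^{-j}e_j\le4\Gamma$. By \eqref{eq:mu}, $\mu(W_J)\le8\Gamma$.

It remains to bound $a=\E\dim V-\mu(W_J)$. Adding a fresh copy of $V$ to a subgroup $W\supseteq W_J$ raises its dimension on average by $\mu(G)-\mu(W)\ge a-\frac2n\dim(W/W_J)$, by the choice of $W_J$. Let $v_i$ be the expected dimension generated in $G/W_J$ by $i$ copies. Then $v_{i+1}-v_i\ge a-\frac2nv_n$ for $i<n$, so $v_n\ge na/3$. Inequality \eqref{eq:piece} with $W'=W_J$ and $W=G$ gives $H_n(\Y)\ge na/3-n\Gamma$. Hence $a\le3\Gamma+3H_n(\Y)/n$, and the lemma follows.
\end{proof}

Take $p$ independent copies of a source $\Y$ of order $K$, and put $R=Y_1+\dots+Y_p$. The \emph{children} of $\Y$ are the sources
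\[
\Y^0=(R,\bZ),\qquad \Y^i=\big(Y_i,(\bZ,R,Y_1,\dots,Y_{i-1})\big)\quad(1\le i\le p-1).
\]
The first has order $pK$ and the others have order $K$. The \emph{loss} of $\Y$ is $\delta(\Y)=pH(\Y)-H_p(\Y)$. By the chain rule and symmetry,
\begin{equation}\label{eq:chain}
\sum_{i=0}^{p-1}H(\Y^i)=pH(\Y),\qquad
\delta(\Y)=\sum_{i=1}^{p-1}H(\Y^i)\le(p-1)H(\Y^1)\le(p-1)H(\Y).
\end{equation}

\begin{lemma}\label{lem:step}
There is $c>0$, depending only on $p$, with the following property. Let $K,T'$ be powers of $p$ with $p^2K\le T'\le T$, and put $\beta=\psi(T'/p)-\psi(T')$. Every source $\Y$ of order $K$ satisfies
\[
\sum_{i=0}^{p-1}\delta(\Y^i)\ge p(1+c)\delta(\Y)-K\beta .
\]
\end{lemma}

\begin{proof}
Put $\Delta=\sum_{i=0}^{p-1}\delta(\Y^i)-p\delta(\Y)$. Take independent copies $(Y_{ij},Z_{ij})$ for $1\le i,j\le p$. Let $\boldsymbol{R}=(R_i)$ be the row sums of this array, $\boldsymbol{Q}=(Q_j)$ its column sums, and $U$ its total. The columns give independent copies of $\Y^0$, so $H(\boldsymbol{Q}|U,\bZ)=\delta(\Y^0)$. Conditioning $Q_j$ also on all entries of the earlier columns gives
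\[
H(\boldsymbol{Q}\mid\boldsymbol{R},\bZ)\ge\sum_{j=1}^{p-1}H_p(\Y^j)=p\delta(\Y)-\sum_{j=1}^{p-1}\delta(\Y^j).
\]
Thus $I(\boldsymbol{R};\boldsymbol{Q}\mid U,\bZ)\le\Delta$.

Let $A=\sum_i iR_i$ and $B=\sum_j jQ_j$. Then $I(A;B\mid U,\bZ)\le\Delta$. The variables $A$, $B$ and $A+B$ have the same entropy given $(U,\bZ)$, because the linear forms $i$, $j$ and $i+j$ on $\F_p^2$ differ only by permutations of the array. Lemma~\ref{lem:bsg} supplies a subgroup $V$ determined by $Z'=(U,\bZ,A+B)$.

Since $X$ is invariant, $\mathsf{A}=(A,Z')$ is a source of order $p(p-1)K$. Let $n=T'/(p^2K)$ and add $n$ independent arrays entry by entry. The row sums of the result are $p$ independent copies of $\Sigma_{T'/p}$, and they determine the sum of the $n$ copies of $A$. The side information determines their total. Hence
\[
H_n(\mathsf{A})\le pH(\Sigma_{T'/p})-H(\Sigma_{T'})=T'\beta .
\]
Lemmas~\ref{lem:bsg} and~\ref{lem:local} now give
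\begin{align*}
H(A\mid U,\bZ)&\le\Delta+H(A|Z')\le\Delta+\E\dim V+H(A\bmod V\mid Z')\\
&\le(11C_0+1)\Delta+3p^2K\beta .
\end{align*}
For a lower bound, condition on every entry except $Y_{11}$ and $Y_{p2},\dots,Y_{pp}$. Row $p$ has coefficient zero in $A$. Up to known terms, $A$ is then $Y_{11}$ and $U$ is the sum of these $p$ entries. So $H(A|U,\bZ)\ge H(\Y^1)\ge\delta(\Y)/(p-1)$. We obtain $\delta(\Y)\le C_1(\Delta+K\beta)$ with $C_1$ depending only on $p$. Take $c=1/(pC_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For $m=1$ take $W=0$, so let $m\ge2$. Fix an integer $s\ge1$ with $(p-1)(1+c)^{-s}\le c$. Define integers $u$, $L$ and $T$ by
\[
p^{u-1}<m\le p^u,\qquad L=\max\{s,\lceil\tfrac12\log_p\Lambda\rceil\},\qquad T=p^{u+2L}.
\]
By \eqref{eq:submod}, the subgroups minimizing $\frac14\dim W+H(\Sigma_T\bmod W)$ are closed under sums. Let $W$ be the largest one. Every linear automorphism preserving the law of $X$ preserves $W$. This includes the nonzero scalars, so $W$ is a subspace. Comparison with the zero subgroup gives
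\[
\dim W\le4H(\Sigma_T)\le4T\psi(m)\le C\Lambda H(\Sigma_m).
\]
Replace $X$ by $X\bmod W$. This does not increase $\psi(m)$, and now \eqref{eq:spread} holds by minimality. It suffices to prove $\psi(1)\le(1+Cu/L)\psi(m)$.

Put $x_i=\psi(p^i)-\psi(p^{i+1})\ge0$. The numbers $x_{u+L},\dots,x_{u+2L-1}$ have sum at most $\psi(m)$. So there is a power $T'$ of $p$ with $p^{u+L+1}\le T'\le T$ and
\[
\beta=\psi(T'/p)-\psi(T')\le\psi(m)/L .
\]

Let $K$ be a power of $p$ with $p^{s+1}K\le T'$, and let $\Y$ have order $K$. Write $\bar\delta_j$ for the average loss of its $p^j$ descendants in generation $j$. Their orders are at most $p^jK$, so Lemma~\ref{lem:step} gives $\bar\delta_{j+1}\ge(1+c)\bar\delta_j-p^{j-1}K\beta$ for $j<s$. By \eqref{eq:chain}, $\bar\delta_s\le(p-1)H(\Y)$. Therefore
\begin{equation}\label{eq:small}
\delta(\Y)\le cH(\Y)+p^{s-1}K\beta .
\end{equation}

Now let $\Y$ be $\Sigma_K$ with no side information, where $K=p^i$ and $i\le u+L-s$. The children $\Y^1,\dots,\Y^{p-1}$ have order $K$ and total entropy $\delta(\Y)$. Applying \eqref{eq:small} to them and Lemma~\ref{lem:step} to $\Y$, we get
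\[
\delta(\Y^0)\ge(p+pc-c)\delta(\Y)-p^sK\beta .
\]
Here $\delta(\Y)=p^{i+1}x_i$ and $\delta(\Y^0)=p^{i+2}x_{i+1}$. With $\alpha=(1+c/2)^{-1}<1$ it follows that $x_i\le\alpha x_{i+1}+p^s\beta$. We iterate this up to the index $u+L-s\ge u$, where $x_{u+L-s}\le\psi(m)$. For $i<u$ this gives $x_i\le\alpha^{u+L-s-i}\psi(m)+C\beta$. Consequently
\[
\psi(1)=\psi(p^u)+\sum_{i<u}x_i\le\big(1+C\alpha^L+Cu/L\big)\psi(m)\le(1+Cu/L)\psi(m).\qedhere
\]
\end{proof}

\subsection{Inverse Theorems for Sets and Subspaces}
A code has to handle every error pattern, so we need one subspace that works for all of a set.

\begin{theorem}\label{thm:sets}
Let $S\subseteq G$ be nonempty and closed under scalar multiplication, and let $m\ge1$ and $\Lambda\ge2$. There is a subspace $W$ with
\[
\dim W\le C\Lambda\log|mS|,\qquad m\log|S\bmod W|\le\Big(1+C\frac{\ln m}{\ln\Lambda}\Big)\log|mS| .
\]
\end{theorem}

\begin{proof}
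We may assume $m\ge2$ and $\Lambda\ge4$. Let $C_2\ge1$ be the constant of Theorem~\ref{thm:entropy}, and put
\[
\Phi=\log|mS|,\qquad \eta=\frac{2C_2\ln m}{\ln\Lambda}\ge\frac1{\ln\Lambda},\qquad \lambda=\frac{\eta}{C_2\sqrt\Lambda}.
\]
For invariant $X$ with values in $S$, let $F(X,W)=\lambda\dim W+mH(X\bmod W)$. Theorem~\ref{thm:entropy} with $\sqrt\Lambda$ in place of $\Lambda$ gives $\min_WF(X,W)\le(1+2\eta)\Phi$. The function $F$ is continuous and concave in the law of $X$. By the minimax theorem there is a random subspace $W$ with $\E_WF(X,W)\le(1+2\eta)\Phi$ for all such $X$.

Among the laws of $W$ with this property, choose one maximizing $\E(\dim W)^2$. Its support is a chain. Otherwise we could move equal masses from two incomparable subspaces to their sum and their intersection. This keeps the property by \eqref{eq:submod} and increases $\E(\dim W)^2$.

Let $\varepsilon=\min\{\eta,\frac12\}$. Choose $W^*$ in the chain with $\Pr(W\subseteq W^*)\ge1-\varepsilon$ and $\Pr(W\supseteq W^*)\ge\varepsilon$. Then
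\[
\dim W^*\le\frac{(1+2\eta)\Phi}{\lambda\varepsilon}\le C\sqrt\Lambda(\ln\Lambda)^2\Phi\le C\Lambda\Phi,
\qquad
mH(X\bmod W^*)\le\frac{(1+2\eta)\Phi}{1-\varepsilon}\le(1+6\eta)\Phi .
\]
Finally choose $X$ in $S$ so that $X\bmod W^*$ is uniform on $S\bmod W^*$. Multiplying by an independent uniform nonzero scalar makes $X$ invariant and keeps this uniformity.
\end{proof}

When $b>1$, the errors in one block of symbols produce a whole subspace of changes in the function value. The next lemma groups such subspaces at a cost that does not depend on their dimension.

\begin{lemma}\label{lem:classes}
A nonempty family of subspaces of $G$ whose union has $M$ elements can be partitioned into at most $M^C$ classes, each spanning a subspace of dimension at most $C\log M$.
\end{lemma}

\begin{proof}
Assume $M\ge2$. Let $V$ be any random subgroup. Given $V$, let $A,B$ be independent and uniform on $V$. Put $\theta=H(A)$, $I=I(A;B)$ and $Z=A+B$. Then $H(Z)=\theta$, and $A$ is still uniform on $V$ given $(V,Z)$. Lemma~\ref{lem:bsg} gives a subgroup $W$ determined by $Z$ with
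\[
\E\dim W\le\theta-I+C_0I\le C_0\theta,\qquad
H(A\bmod W\mid Z)\le\min\{C_0I,\theta-I\}\le\frac{C_0}{C_0+1}\,\theta .
\]
Conditionally on $Z$, repeat this step for the image of $V$ in $G/W$. After $j$ steps we have a random variable $\bZ$, and a subgroup $W$ determined by it, with
\[
H(\bZ)+\E\dim W\le(C_0+1)^2\theta,\qquad \E\dim\big((V+W)/W\big)\le\Big(\frac{C_0}{C_0+1}\Big)^j\theta .
\]
Take $j$ so large that $\Pr(V\subseteq W)\ge\frac34$.

Now let $V$ be uniform on the family, so that $\theta\le\log M$, and put $C_3=2(C_0+1)^2$. By Markov's inequality, with probability at least $\frac12$ the value of $\bZ$ has probability at least $M^{-C_3}$ and also $\dim W\le C_3\log M$. So a quarter of the family is contained in at most $M^{C_3}$ subgroups of dimension at most $C_3\log M$. The members contained in one such subgroup have their span inside it. Remove them and repeat. Each member is spanned by at most $\log_2M$ elements of the union, so there are at most $M^{\log_2M}$ distinct members. Thus $O((\log_2M)^2)\le M^C$ rounds suffice.
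\end{proof}

\section{FCBSCs for Linear Functions}
Throughout this section $f:\F_q^k\to\F_q^l$ is a nonzero linear function, and
\[
t\ge2b-1,\qquad m=\Big\lfloor\frac t{2b-1}\Big\rfloor,\qquad\text{so that}\quad mb\le t<4mb .
\]
Cut the message positions into consecutive \emph{blocks} of length $b$, the last of which may be shorter. Let $S$ be the set of values that $f$ takes on messages supported in one block. It is a union of subspaces, one for each block.

\begin{definition}
A \textbf{$(d,D,N)$-splitting} of $f$ is a partition of the blocks into $N\ge1$ classes, together with linear maps $f_0,\dots,f_N$ with sum $f$, such that $f_0$ has rank at most $d$, and each $f_i$ with $i\ge1$ has rank at most $D$ and depends only on the symbols in class $i$. We put
\[
\kappa_b^f(t)=\min\{d+m(D+\log N)\},
\]
where the minimum is over all splittings of $f$.
\end{definition}

Taking $f_0=f$ corresponds to encoding the function value. Taking $f_0=0$ and one class for each block corresponds to encoding the data.

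\subsection{Inverse Theorem for FCBSCs for Linear Functions}
Put $g(m)=\ln(m+15)/\ln\ln(m+15)$.

\begin{theorem}\label{thm:main}
Let $f$ be a nonzero linear function, $t\ge2b-1$ and $r=r_b^f(k,t)$.
\begin{enumerate}
\item A $(d,D,N)$-splitting yields a linear $(f,t)$-FCBSC of redundancy at most $C(t+d+m(D+\log N))$. Given the splitting and the description of the code, decoding takes time polynomial in $k$, $l$, $t$ and $\ln q$.
\item For every $\Lambda\ge2$ there is a $(d,D,N)$-splitting of $f$ with
\[
d\le C\Lambda r,\qquad m(D+\log N)\le C\Big(1+\frac{\ln m}{\ln\Lambda}\Big)r .
\]
\end{enumerate}
Consequently, with $C$ depending only on the characteristic,
\begin{equation}\label{eq:main}
\frac1C\Big(t+\frac{\kappa_b^f(t)}{g(m)}\Big)\le r_b^f(k,t)\le C\big(t+\kappa_b^f(t)\big).
\end{equation}
\end{theorem}

We begin with two elementary lemmas. Call a linear map $\sigma:\F_q^k\to\F_q^{n_0}$ a \emph{sketch of length $n_0$} if $f(\bu)$ is determined by $\sigma(\bu)$ together with any $\hat{\bu}$ that differs from $\bu$ in at most $16m$ blocks.

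\begin{lemma}\label{lem:sketch}
A sketch of length $n_0$ yields a linear $(f,t)$-FCBSC of redundancy $O(n_0+t)$. The receiver finds $\sigma(\bu)$ and a suitable $\hat{\bu}$ in polynomial time.
\end{lemma}

\begin{proof}
Append to $\bu$ the encoding of $\sigma(\bu)$ in a linear code that corrects $t$ symbol errors in polynomial time and has length $O(n_0+t)$ and at least $b$. An asymptotically good concatenated code over $\F_p$ \cite{Forney}, with scalars extended to $\F_q$, will do. The first symbols of the reads contain at most $t$ errors, so the receiver recovers $\sigma(\bu)$.

Define each symbol of $\hat{\bu}$ by a plurality vote among the $b$ reads containing it. A block with a wrong symbol meets at least $b/2$ corrupted reads, and a read meets at most two blocks. So at most $4t/b\le16m$ blocks are wrong.
\end{proof}

\begin{lemma}\label{lem:volume}
We have $\max\{t,\log|mS|\}\le r_b^f(k,t)\le C(t+\log|mS|)$.
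\end{lemma}

\begin{proof}
Let $r=r_b^f(k,t)$. Some two messages with different function values differ in one symbol. Their codewords differ in at most $b+(r+b-1)$ reads, so $r\ge2(t-b+1)\ge t$, as in \cite{FCBSC}. Next consider the messages supported in at most $m$ blocks, whose function values form $mS$. If two of them have the same redundancy vector, their codewords differ in at most $2m(2b-1)\le2t$ reads, so their function values agree. Hence $q^r\ge|mS|$.

For the upper bound, note that $f(\bu)-f(\hat{\bu})\in(16m)S$. With positive probability a random matrix $P$ with $\lfloor\log|(32m)S|\rfloor+1$ rows annihilates no nonzero element of $(32m)S$. Then $P$ is injective on $(16m)S$, so $Pf$ is a sketch. Its length is at most $32\log|mS|+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
1) We may assume $d,D\le l$ and $N\le k$. Let $e=D+\lfloor\log N\rfloor+1$, embed the image of each $f_i$ with $i\ge1$ linearly in $\F_{q^e}$, and choose distinct nonzero $\xi_1,\dots,\xi_N\in\F_{q^e}$. Let $\sigma(\bu)$ consist of the at most $d$ coordinates of $f_0(\bu)$ in a basis of its image, and the Reed--Solomon syndromes
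\[
\sum_{i=1}^N\xi_i^{\,j}f_i(\bu),\qquad 0\le j<32m .
\]
The words $(f_i(\bu))_{i\ge1}$ and $(f_i(\hat{\bu}))_{i\ge1}$ differ in at most $16m$ places. Syndrome decoding recovers the first word in polynomial time, and with it $f(\bu)$. Thus $\sigma$ is a sketch of length at most $d+32me$, and Lemma~\ref{lem:sketch} applies.

2) Apply Theorem~\ref{thm:sets} to $S$, and put $M=|S\bmod W|$. By Lemma~\ref{lem:volume},
\[
\dim W\le C\Lambda r,\qquad m\log M\le\Big(1+C\frac{\ln m}{\ln\Lambda}\Big)r .
\]
Let $f_0$ be $f$ followed by a projection onto $W$. The images of the blocks under $f-f_0$ are subspaces whose union has $M$ elements. Lemma~\ref{lem:classes} partitions the blocks into $N\le M^C$ classes, on each of which $f-f_0$ has rank at most $C\log M$. Let $f_i$ be the part of $f-f_0$ that acts on class $i$. This is the required splitting.

The upper bound in \eqref{eq:main} is part 1. The lower bound follows from $r\ge t$ and part 2 with $\Lambda=\max\{2,\sqrt{\ln m}\}$.
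\end{proof}

\subsection{Tightness of the Factor $g(m)$}
\begin{theorem}\label{thm:tight}
For every $q$ there is $c_q>0$ such that, for all $b$ and $t$ with $m\ge2$, there are linear functions with arbitrarily large $k$ and
\[
\kappa_b^f(t)\ge c_q\,g(m)\,r_b^f(k,t).
\]
\end{theorem}

\begin{proof}
Let $w\ge b$ and $a\ge3$ be integers, and put $l=amw$. For each vector in $\F_q^l$ of Hamming weight at most $w$, give the matrix of $f$ one block whose first column is that vector and whose other columns are zero. Then $mS$ is the Hamming ball of radius $mw$, so $|mS|\le(3aq)^{mw}$. Since $t<4mw$, Lemma~\ref{lem:volume} gives $r_b^f(k,t)\le Cmw\ln a$.

Consider a splitting with $d\le l/2$. At least $l/2$ unit vectors are linearly independent modulo the image of $f_0$. Their sums taken $w$ at a time show that $f-f_0$ has at least $(l/2w)^w\ge m^w$ distinct columns. It has at most $Nq^D$ distinct columns, so $D+\log N\ge w\log m$. Therefore
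\[
\kappa_b^f(t)\ge mw\min\{a/2,\log m\}.
\]
Take $a=\lceil\ln(m+15)\rceil$. Letting $w$ grow makes $k$ arbitrarily large.
\end{proof}

Taking $a$ to be a large multiple of $\lceil\Lambda\rceil^2$ in this example shows that, for fixed $q$, the term $\ln m/\ln\Lambda$ in part 2 of Theorem~\ref{thm:main} also has the right order.

\subsection{Special Cases}
For $b=1$ we have the substitution channel. Then $m=t$, and $S$ consists of the scalar multiples of the columns of the matrix of $f$. Define
\[
\nu_f(d)=\min_{\dim W\le d}\log|S\bmod W|,
\]
where $W$ ranges over subspaces. This measures how many distinct columns remain after a part of rank at most $d$ is removed. Over $\F_2$ it gives the exact cost of an error.

\begin{corollary}\label{cor:binary}
Let $q=2$ and $b=1$, and let $f^{(k)}$ be any sequence of nonzero linear functions on $\F_2^k$. Put
\[
\rho(t)=\limsup_{k\to\infty}\frac{r_1^{f^{(k)}}(k,t)}{\log k},\qquad
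\gamma(A)=\limsup_{k\to\infty}\frac{\nu_{f^{(k)}}(A\log k)}{\log k},\qquad
\gamma=\lim_{A\to\infty}\gamma(A).
\]
Then $\rho(t)\ge\gamma t$ for every $t\ge1$, and $\lim_{t\to\infty}\rho(t)/t=\gamma$. Linear encoders attain this limit.
\end{corollary}

\begin{proof}
The function $\gamma(A)$ is nonincreasing, so $\gamma$ exists. Write $f=f^{(k)}$. Let $W$ attain $\nu=\nu_f(A\log k)$, and let $f_0$ be $f$ followed by a projection onto $W$. Add up the message bits that share a nonzero column of $f-f_0$. This gives a word of length $2^\nu-1$ which determines $(f-f_0)(\bu)$, and each error in $\bu$ changes at most one of its bits. Append $f_0(\bu)$ and the $t\lceil\nu\rceil$ syndrome bits of this word in a $t$-error-correcting BCH code. Protect the appended bits by a second BCH code. For fixed $t$ and $A$ this linear code has redundancy at most $A\log k+t\nu+o(\log k)$. So $\rho(t)\le A+t\gamma(A)$ for every $A$, and $\limsup_t\rho(t)/t\le\gamma$.

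For the converse, $\log|tS|\le t\log(k+1)\le2t\log k$ when $k\ge2$. Theorem~\ref{thm:sets} and Lemma~\ref{lem:volume} give
\[
t\gamma\le t\gamma(2C\Lambda t)\le\Big(1+C\frac{\ln t}{\ln\Lambda}\Big)\rho(t).
\]
Let $\Lambda\to\infty$.
\end{proof}

For functions with enough symmetry no minimization over subspaces is needed.

\begin{corollary}
Let $b=1$, and suppose that no subspace other than $0$ and $\F_q^l$ is preserved by all the linear automorphisms that preserve $S$. Then for every $\Lambda\ge2$,
\[
r_1^f(k,t)\ge\min\Big\{\frac l{C\Lambda},\ \frac{t\log|S|}{1+C\ln t/\ln\Lambda}\Big\}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:entropy} to the uniform law on $S$. The subspace $W$ is $\F_q^l$ or $0$, and $H(\Sigma_t)\le r_1^f(k,t)$ by Lemma~\ref{lem:volume}.
\end{proof}

An example is the moment map $f(\bu)=\sum u_{x_1,\dots,x_j}\,x_1\otimes\dots\otimes x_j$, with message positions indexed by $(\F_q^n)^j$. The group $GL_n(\F_q)^j$ preserves $S$ and acts irreducibly on the tensor space.

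\subsection{Recovering the Redundancy of ECCs}
If $f$ is bijective, an $(f,t)$-FCBSC is a systematic $t$-error-correcting code for the $b$-symbol read channel. Let $n=\lceil k/b\rceil\ge m^2$. Then $\log|mS|\ge\log\binom nm\ge\frac m2\log n$, while one class for each block gives $\kappa_b^f(t)\le t+m\log n$. Lemma~\ref{lem:volume} and Theorem~\ref{thm:main} give
\[
r_b^f(k,t)=\Theta\Big(t+\frac tb\log\Big\lceil\frac kb\Big\rceil\Big)=\Theta\big(t+\kappa_b^f(t)\big).
\]
So classical ECCs attain the right side of \eqref{eq:main} up to a constant, and for fixed $q$ the functions of Theorem~\ref{thm:tight} attain the left side.

\begin{thebibliography}{99}
\bibitem{FCC} A. Lenz, R. Bitar, A. Wachter-Zeh and E. Yaakobi, ``Function-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, no. 9, 2023.
\bibitem{LFCC} R. Premlal and B. S. Rajan, ``On function-correcting codes,'' arXiv:2404.15135.
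\bibitem{Ho} D. Ho, ``On systematicity of linear function-correcting codes,'' arXiv:2608.29389.
\bibitem{FCSPC} Q. Xia, H. Liu and B. Chen, ``Function-correcting codes for symbol-pair read channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, no. 11, 2024.
\bibitem{YBS} E. Yaakobi, J. Bruck and P. H. Siegel, ``Constructions and decoding of cyclic codes over $b$-symbol read channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, pp. 1541--1551, 2016.
\bibitem{FCBSC} A. Singh, A. K. Singh and E. Yaakobi, ``Function-correcting codes for $b$-symbol read channels,'' arXiv:2503.12894.
\bibitem{Note} S. Sampath and B. S. Rajan, ``A note on function correcting codes for b-symbol read channels,'' arXiv preprint, March 2025.
\bibitem{Simplified} S. Sampath H., N. T. Rashid Ummer and B. S. Rajan, ``Simplified Plotkin-type bounds for function-correcting codes with $b$-symbol and sum-rank distances,'' arXiv:2611.28788.
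\bibitem{GGMT1} W. T. Gowers, B. Green, F. Manners and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, 2025; arXiv:2311.05762.
\bibitem{GGMT2} W. T. Gowers, B. Green, F. Manners and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{CZ} A. Cohen and D. Zakharov, ``Moderate-doubling sets in $\F_2^n$ intersect subspaces,'' arXiv:2512.19884.
\bibitem{Park} J. Park, ``Dimension-free exponential entropy quotients over $\F_2$,'' arXiv:2610.38525.
\bibitem{Energy} ``Structure of sets with tightly controlled energy,'' arXiv:2612.23514.
\bibitem{Arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{Wolf} J. K. Wolf, ``On codes derivable from the tensor product of check matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, no. 2, 1965.
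\bibitem{Tao} T. Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol. 19, no. 4, 2010.
\bibitem{Forney} G. D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.
\end{thebibliography}

\end{document}
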